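# FL Against the Clock: Tight Bounds on Online Sparsification Scheduling for Moving Vehicles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lyapunov optimization is a standard way to divide a sparsification budget among the rounds of vehicular federated learning (FL). Its usual guarantees take the channel of each round as given, whereas on a road the length of one round decides where the vehicles are in the next. In this paper, we determine what this feedback costs in long-run training delay, for stationary ergodic traffic and rounds in which every selected vehicle delivers. For a fixed platoon with a common rate and computation time, the worst-case slowdown of the per-round Lyapunov rule against the offline optimum is exactly 3 as its control parameter grows. With vehicle selection, no constant bound holds. On a two-rate road with periodic traffic, and for every control parameter, the rule can lose essentially the whole speedup $\Gamma$ of the sparsest training over dense training. We then propose a scheme that updates the virtual queue on wall-clock frames and draws its target ratio at random. If newly arriving vehicles cannot shorten a round, its slowdown is at most $1+\ln\Gamma+\varepsilon$. No online scheduler without advance notice of arrivals or abortion of rounds can guarantee less than $1+\ln\Gamma$. If arrivals are known $\Delta$ seconds ahead and rounds last at most $U$ seconds, a variant achieves $1+U/\Delta+\varepsilon$.**

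***Index Terms*—Vehicular federated learning, sparse training, vehicle selection, Lyapunov optimization, competitive analysis.**

## I. Introduction

Connected vehicles collect the data needed to train perception and prediction models. Vehicular federated learning (VFL) lets them train these models with a roadside base station (BS) while the data stay on board. Since a vehicle has a good uplink only briefly, the BS must decide who participates and how much of the model each participant trains.

Tu et al. [1] study these decisions jointly in their MAVFL scheme. They minimize the total training delay subject to a convergence constraint, which limits how much of the model may be removed over the whole run. A virtual queue turns this long-term problem into one problem per round, in which delay is traded against sparsity. No delay guarantee is stated for this step. The classical guarantees [2], [3] compare schedulers that face the same channel in their $r$-th rounds.

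Motion breaks this comparison in two ways. *Firstly*, the channel follows the wall clock, so two schedulers reach their $r$-th rounds at different times and meet different vehicles. *Secondly*, the value of a second depends on the traffic. A second spent while a platoon passes may displace a whole round, while a second spent in a gap displaces almost nothing. The per-round rule charges the same for both.

In this paper, we ask how much delay the per-round decomposition can lose, and how much any online scheduler must lose. We consider stationary ergodic traffic and rounds without dropouts. The loss is measured by the *slowdown*, the long-run ratio of the training delay to the offline optimum. Our contributions are the following.

- We prove that, for a fixed platoon with a common rate and computation time, the worst-case slowdown of the Lyapunov rule with a large control parameter is exactly 3.
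- We prove that, with vehicle selection, the rule can lose essentially the whole speedup $\Gamma$ of sparse training, whatever its control parameter. For every fixed budget, the loss can still be proportional to $\Gamma$.
- We design a frame-based scheme with slowdown at most $1+\ln\Gamma+\varepsilon$ when newcomers cannot shorten a round. With advance notice of arrivals, its guarantee is independent of $\Gamma$.
- We prove that $1+\ln\Gamma$ is optimal among online schedulers that have no advance notice and do not abort rounds.

Section II reviews related work, and Section III gives the model. Section IV analyzes the Lyapunov rule. Section V presents the proposed algorithm and the lower bound. Section VI evaluates the bounds, and Section VII concludes.

**TABLE I. Main Notation**

| Notation | Description |
|---|---|
| $K_0$, $M$ | Vehicles per round and size of the dense model |
| $\mu_k(t)$, $\tau_k$ | Full-band rate and computation time of vehicle $k$ |
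| $U$, $\Delta$ | Round deadline and advance notice of arrivals |
| $\alpha^r$, $\bar\alpha$ | Mean retained fraction in round $r$ and its required average |
| $N_I(g)$ | Most rounds of ratio at least $g$ that fit in interval $I$ |
| $n_I^*$ | Most rounds that fit in $I$ and meet the budget |
| $\Gamma_0$, $\Gamma$ | Speedup of the sparsest training and an upper bound on it |
| $q$, $V$ | Virtual queue and control parameter |

## II. Related Work

Long-term scheduling in wireless FL largely builds on the drift-plus-penalty method [2]. Xu and Wang [3] used it for client selection and bandwidth allocation under energy budgets. Hegde et al. [4] gave a compression policy that is asymptotically optimal for wall-clock time when the network state is a Markov chain indexed by rounds. In VFL, Xie et al. [5] optimized the round duration, and Yan et al. [6] adapted gradient transmission to time-varying channels. Neely treated arbitrary mobility with fixed slots [7], and frames of variable length when the system renews after each frame [8]. In our setting, rounds have variable length and the traffic does not renew.

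Our algorithm borrows from online optimization. Choosing a value class at random appears in call control [9] and interval scheduling [10]. Logarithmic thresholds, and hard inputs whose offers rise until they stop, come from one-way trading [11] and online booking [12]. Ratios of the form in Theorem 4 occur in [12]. Those ratios depend on the range of the values, while ours depend on a ratio of round counts, because queue-dependent values can be zero or negative. The random windows in Section V use the shifting technique [13].

In contrast to these works, we analyze a sparsification budget when each decision moves the time at which the next channel is seen. To our knowledge, no worst-case delay bounds were known for this problem.

## III. System Model and Problem Formulation

### A. Considered Scenario

A BS covers a road divided into zones. Vehicle $k$ is covered during a closed, possibly unbounded, time interval. Its full-band uplink rate $\mu_k(t)\ge0$ depends on its zone and is piecewise constant. Its computation time is $\tau_k\ge\tau>0$. Each bounded time interval involves finitely many vehicles and zone changes. We call these data the *trace*.

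### B. Training Delay Model

A *round* consists of an interval $[s,t]$ with $t-s\le U$ and a set of $K_0$ vehicles covered throughout it. These vehicles receive bandwidth shares $b_k\ge b_{\min}$ and ratios $\alpha_k\in[\alpha_{\min},1]$ satisfying

$$\sum_k b_k\le1,\qquad b_k\int_{s+\tau_k}^{t}\mu_k(u)\,du\ge\alpha_kM. \tag{1}$$

Here $\alpha_{\min}>0$ and $K_0b_{\min}\le1$. The *ratio of the round* is $\alpha=\sum_k\alpha_k/K_0$, and the round is *dense* if $\alpha=1$. A *schedule* is a sequence of rounds with disjoint interiors. Waiting between rounds is allowed.

This is the model of [1], with zone rates averaged by time and with every selected vehicle delivering. The participation term of the convergence constraint [1, Eq. (6)] is then constant, so that constraint is a lower bound on the sum of the ratios.

### C. Problem Formulation

Training starts at time 0, and round $r$ ends at $t^r$. For a budget $\bar\alpha\in(\alpha_{\min},1)$, the problem is

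$$\mathcal P_1:\quad D_R^*=\min\ t^R\qquad\text{s.t.}\quad\sum_{r=1}^R\alpha^r\ge R\bar\alpha. \tag{2}$$

An *online* scheduler learns the whole passage of a vehicle $\Delta\ge0$ seconds before it enters. The setting of [1] corresponds to $\Delta=0$. The scheduler may randomize, but it cannot abort a round. It is *admissible* if $\liminf_R\frac1R\sum_{r\le R}\alpha^r\ge\bar\alpha$ almost surely. Its *slowdown* is $\limsup_R t^R/D_R^*$.

Let $N_I(g)$ be the largest size of a schedule in $I$ whose ratios are all at least $g$. Let $n_I^*$ be the largest size of a schedule in $I$ whose mean ratio is at least $\bar\alpha$.

*Assumption 1:* For some $H>0$, the trace is stationary and ergodic under every shift by a positive multiple of $H$. A dense round exists with positive probability.

This covers periodic traffic and traffic made of i.i.d. blocks.

*Assumption 2:* If rounds on $[s,t]$ and $[s',t']$ both have ratio at least $g$, with $s<s'$ and $t'<t$, then some round of ratio at least $g$ starts at $s$ and ends by $t'$.

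In other words, newcomers cannot shorten a round that can already start.

*Lemma 1:* Under Assumption 1, the quantities $N_{[0,T]}(1)/T$, $n^*_{[0,T]}/T$ and $N_{[0,T]}(\alpha_{\min})/T$ converge almost surely and in mean to constants $0<\nu_{\rm d}\le\nu^*\le\nu_{\rm s}$. Moreover, $D_R^*/R\to1/\nu^*$.

We call $\Gamma_0=\nu_{\rm s}/\nu_{\rm d}$ the *speedup* of sparse training.

The *target-$g$ rule* on $I$ repeats the following step. It waits until a round of ratio at least $g$ contained in $I$ can start, and then starts the one that ends first. This rule needs no advance notice.

*Lemma 2:* Under Assumption 2, the target-$g$ rule completes $N_I(g)$ rounds. Assumption 2 holds if all computation times are equal and each vehicle has the lowest rate of the trace during its first $U$ seconds on the road.

*Proof:* See Appendix A for both lemmas. □

## IV. Performance of Per-Round Lyapunov Scheduling

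In our model, the per-round problem $\mathcal P_3$ of [1] gives the following *Lyapunov rule*. When a round ends at time $s$, start the round that minimizes

$$V(t-s)-q^r\alpha,\qquad\text{and then set}\quad q^{r+1}=\max\{q^r+\bar\alpha-\alpha^r,0\}. \tag{3}$$

Here $V>0$ and $q^1=0$. The minimization is exact, and ties go to the larger ratio. We call $p_r=q^r/V$ the *price*. The following assumption is used only in this section.

*Assumption 3:* A dense round can start at every instant.

If $q^r>VU/(1-\bar\alpha)$, a dense round beats every round with $\alpha\le\bar\alpha$. Hence

$$q^r\le VU/(1-\bar\alpha)+1, \tag{4}$$

and the rule is admissible.

### A. A Fixed Platoon

*Theorem 1:* Suppose that Assumptions 1 and 3 hold, and that the trace consists of $K_0$ vehicles that never leave and share one computation time and one rate function. For every $\varepsilon>0$, the slowdown of the Lyapunov rule is at most $3+\varepsilon$ for all large $V$. Conversely, for every $\varepsilon>0$, there are such a periodic trace and values of $\alpha_{\min}$ and $\bar\alpha$ for which the slowdown is at least $3-\varepsilon$ for all large $V$.

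*Proof:* See Appendix B. □

*Remark 1:* The familiar $O(1/V)$ optimality gap therefore fails even without vehicle selection. The loss is nevertheless bounded, however strongly the rate varies.

### B. Vehicle Selection

*Theorem 2:* The Lyapunov rule has the following properties.

(a) Under Assumptions 1–3, its slowdown is at most $\Gamma_0$ for every $V$.

(b) Fix $\alpha_{\min}\in(0,1)$, an integer $d\ge2$ and $\varepsilon>0$. There are a budget and a trace with $|\Gamma_0-d|\le\varepsilon$ on which the slowdown is at least $d-\varepsilon$ for every $V$. This loss occurs already against a schedule with the constant ratio $\bar\alpha$.

(c) Fix any $0<\alpha_{\min}<\bar\alpha<1$. There are $c_0>0$ and traces with arbitrarily large $\Gamma_0$ on which the slowdown is at least $c_0\Gamma_0$ for every $V$.

The traces in (b) and (c) are periodic and satisfy Assumptions 1–3. They consist of identical vehicles at constant speed on a road with two rate values.

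*Proof:* See Appendix C. □

*Remark 2:* In (b), the rule is essentially no faster than dense training. The budget there is close to 1, and (c) shows that a linear loss does not require this. MAVFL also resets its queue periodically. The bound in (b) holds with arbitrary resets, provided that $V$ is fixed and the run remains admissible.

## V. Proposed Algorithm

### A. Problem Transformation

We divide wall-clock time into frames $I_j=[jW,(j+1)W]$, where $W$ is a multiple of $H$. A frame holds at most $B=W/\tau$ rounds, and its traffic does not depend on earlier decisions. The queue starts at zero and is updated once per frame:

$$q_{j+1}=\max\Big\{q_j+\sum_{r\text{ in }I_j}(\bar\alpha-\alpha^r),\,0\Big\}. \tag{5}$$

A round of ratio $\alpha$ in frame $j$ has the *weight*

$$w_j(\alpha)=V+q_j(\alpha-\bar\alpha). \tag{6}$$

The task in each frame is to collect as much weight as possible. Unlike (3), this objective does not charge for seconds. A round costs only the rounds that it excludes.

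### B. Frame Policies

Let $\Gamma>1$ satisfy $\Gamma\ge\Gamma_0$. Both policies below use only rounds of weight at least $w_j(1)/\Lambda$, for a parameter $\Lambda$.

*1) Random Target:* Set $\Lambda=\Gamma$ and $\rho=1+\ln\Gamma$. Draw $X$ from the law with an atom of mass $1/\rho$ at 1 and density $1/(\rho x)$ on $[1/\Gamma,1]$. Let $g$ be the least ratio in $[\alpha_{\min},1]$ with $w_j(g)\ge Xw_j(1)$. Run the target-$g$ rule on $I_j$.

*2) Random Windows:* For $\Delta>0$, choose $\Lambda>\Gamma$ and set $\rho=(1+U/\Delta)/(1-\Gamma/\Lambda)$. Lay out windows of length $\Delta$, separated by gaps of length $U$, with a uniformly random offset, and intersect them with $I_j$. When a window opens, every round that can start in it is known. Among those that lie in $I_j$ and meet the weight threshold, run a schedule of maximum weight. It ends before the next window opens.

**Algorithm 1: Frame-based sparsification scheduling**

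```
Q ← V(Λ − 1)/(1 − ᾱ) + B;
Run ⌈(Q + B)/(1 − ᾱ)⌉ dense rounds, then set q ← 0;
for each subsequent frame do
    Form the weights (6);
    Run the chosen frame policy with fresh randomness;
    Update q by (5);
end
```

### C. Performance Analysis

Let $\Omega_j$ be the largest total weight of a schedule in $I_j$, and let $G_j$ be the weight collected. Define $e_j=\max\{N_{I_j}(\alpha_{\min})/\Gamma-N_{I_j}(1),0\}$.

*Lemma 3:* For random targets under Assumption 2, and for random windows on any trace,

$$\mathbb E[G_j\mid\text{trace, earlier draws}]\ge\Omega_j/\rho-w_j(1)e_j. \tag{7}$$

*Theorem 3:* Suppose that Assumption 1 holds, and also Assumption 2 if random targets are used. Algorithm 1 meets the budget in (2) for every $R$. Almost surely, the number $R(T)$ of rounds that it completes by time $T$ satisfies

$$\liminf_{T\to\infty}\frac{R(T)}T\ge\frac1W\left[\frac{\mathbb E\,n^*_{I_0}}{\rho}-\Big(\Lambda+\frac BV\Big)\mathbb E\,e_0-\frac{B^2}{2V}\right]. \tag{8}$$

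Hence, for every $\varepsilon>0$, suitable parameters give slowdown at most $1+\ln\Gamma+\varepsilon$ with random targets, and at most $1+U/\Delta+\varepsilon$ with random windows. The required size of $W$ depends on the traffic law.

*Proof:* See Appendix D for Lemma 3 and Theorem 3. □

*Remark 3:* The random target is drawn without looking at the channel. Such a choice can be poor when channels are redrawn in each round. Suppose that a round takes time $\alpha/\pi$ with a small probability $\pi$, and negligible time otherwise. Then a channel-blind choice loses a factor $\bar\alpha/\alpha_{\min}$, while the whole speedup is $1/\alpha_{\min}$. Motion thus reverses the worst-case ranking of the two approaches.

*Theorem 4:* Let $K_0\ge2$ and $\Gamma>1$, and let $n\ge1$ be an integer with $n\Delta<U$. Suppose that

$$\frac{\bar\alpha-\alpha_{\min}}{1-\alpha_{\min}}\ge\frac{\ln\Gamma}{\Gamma-1}. \tag{9}$$

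There is a traffic law satisfying Assumptions 1 and 2, with $\Gamma_0=\Gamma$, on which every admissible online scheduler almost surely has slowdown at least

$$\rho_n=1+n\big(1-\Gamma^{-1/n}\big). \tag{10}$$

The vehicles are identical, with constant speed and constant rate. The scheduler may know the traffic law.

*Proof:* See Appendix E. □

*Corollary 1:* Let $\Delta=0$ and $K_0\ge2$, and assume (9). Over traffic laws satisfying Assumptions 1 and 2 with $\Gamma_0\le\Gamma$, the supremum of the best achievable online slowdown is exactly $1+\ln\Gamma$.

*Proof:* Combine Theorem 3 with Theorem 4 as $n\to\infty$. □

*Remark 4:* For $0<\Delta<U$, letting $\Gamma\to\infty$ in (10) gives $\lceil U/\Delta\rceil$. Thus $1+U/\Delta$ is within an additive 1 of the best guarantee that is independent of $\Gamma$.

### D. Computational Complexity Analysis

For $b_{\min}=0$, the target-$g$ rule needs no search over vehicle subsets. To test an end time $t$, take the $K_0$ vehicles with the largest integrals in (1) among those covered throughout $[s,t]$. Give each the ratio $\alpha_{\min}$, raise the ratios of the best vehicles first until the mean is $g$, and check the total share. With $K$ vehicles in coverage, this costs $O(K\log K)$. Feasibility is monotone in $t$ between consecutive exits, so at most $K+1$ tests and one bisection locate the earliest end time.

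## VI. Numerical Results

Table II evaluates the proved bounds for $\Delta=0$. The entries are worst-case values. We ran no traffic simulations, and the traces of Theorem 2 use large rate contrasts, so the table does not predict the loss on the SUMO traces of [1].

**TABLE II. Worst-Case Slowdown**

| Speedup $\Gamma$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| Lyapunov rule | 2 | 4 | 10 | 100 |
| Random targets | 1.69 | 2.39 | 3.30 | 5.61 |
| Lower bound (10) with $n=10$ | 1.67 | 2.29 | 3.06 | 4.69 |

## VII. Conclusion

In this paper, we have quantified the feedback between round length and vehicle position in sparse VFL. Under the stated assumptions, per-round Lyapunov scheduling loses a worst-case factor of 3 for a fixed platoon, and can lose the whole speedup when vehicles are selected. Random targets on wall-clock frames reduce the loss to the optimal factor $1+\ln\Gamma$. The optimal factors for schedulers that abort rounds or accept dropouts are left for future work.

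## Appendix A: Proofs of Lemmas 1 and 2

In all appendices, $m=\alpha_{\min}$. The *deficit* of a round is $\bar\alpha-\alpha$, and its *surplus* is $\alpha-\bar\alpha$.

*Lemma 1.* Concatenating schedules shows that the three counts are superadditive in $I$. Each is at most $|I|/\tau$. By Kingman's theorem [14], a nonnegative stationary ergodic superadditive process with such a linear bound has a constant growth rate, almost surely and in mean. This rate is the supremum of the normalized means, so $\nu_{\rm d}>0$. Monotonicity extends the limits from multiples of $H$ to all $T$.

Removing a round of least ratio preserves the budget. Hence $D_R^*\le T$ exactly when $n^*_{[0,T]}\ge R$, which gives the last claim.

*Lemma 2.* The constraints defining a round are closed, so earliest start and end times exist. Every remaining qualifying round starts no earlier than the chosen one. By Assumption 2, none ends earlier. By induction, the $i$-th chosen round ends no later than the $i$-th round of any qualifying schedule.

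For the sufficient condition, let $S$ and $S'$ be the vehicle sets of the two rounds. Members of $S'$ that enter after $s$ have the lowest rate until $t'$, because $t'<s+U$. There are at most $|S'\setminus S|=|S\setminus S'|$ of them. Replace them by members of $S\setminus S'$, keeping the shares and ratios. This gives a round on $[s,t']$. □

## Appendix B: Proof of Theorem 1

Normalize $K_0M=1$, let $\tau$ be the common computation time, and write $C(a,t)=\int_a^t\mu$. An upload on $[a,t]$ supports ratio $\alpha$ exactly when $C(a,t)\ge\alpha$. By Assumption 3, every ratio can be reached within the deadline.

*1) Upper Bound:* Concatenate schedules attaining $n^*_{I_j}$ on frames of length $W$, a multiple of $H$. For a set of times $E$, let $x(E)$ be the time that this comparison schedule spends computing in $E$, and let $y(E)$ be the amount that it uploads in $E$.

Consider a round of the rule with upload $[a,t]$, price $p$ and ratio $\alpha=C(a,t)$. Put $E=[a,t+\tau]$. These intervals tile the time axis after the first computation phase. Let $t_m$ be the first time with $C(a,t_m)=m$. Comparing the chosen round with a shorter and a longer one gives

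$$t-t_m\le p\alpha,\qquad p\min\{1-\alpha,\ C(t,t+\tau)\}\le\tau. \tag{11}$$

The interval $(a,t_m)$ meets at most one computation phase of the comparison schedule, because an upload of size at least $m$ separates any two. Hence

$$x(E)\le\tau+(t-t_m)+\tau\le2\tau+p\alpha.$$

The interval $(t,t+\tau)$ meets at most one of its uploads. Hence $y(E)\le\alpha+\min\{1,C(t,t+\tau)\}$, and (11) gives $p\,y(E)\le\tau+2p\alpha$. With $\psi(p)=p/(\tau+p\bar\alpha)$, we obtain

$$\frac{x(E)+p\,y(E)}{\tau+p\bar\alpha}\le3+3\psi(p)(\alpha-\bar\alpha). \tag{12}$$

Sum (12) over the first $R$ rounds, whose intervals $E$ cover $J$ frames apart from the initial computation phase. Let $V\ge1$. By (4), prices are bounded independently of $V$, and within a frame they vary by $O(1/V)$. Implied constants may depend on $W$.

Since $x(I_j)=\tau n^*_{I_j}$ and $y(I_j)\ge\bar\alpha n^*_{I_j}$, frame $j$ would contribute at least $n^*_{I_j}$ to the left side at any constant price. The sum of the left sides is therefore at least $\sum_{j<J}n^*_{I_j}-O(J/V)-O(1)$.

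For the right side, let $\Psi(q)=\int_0^{\max\{q,0\}}\psi(z/V)\,dz\ge0$. Its derivative is $1/(\tau V)$-Lipschitz, so

$$\Psi(q^{r+1})\le\Psi(q^r)+\psi(p_r)(\bar\alpha-\alpha^r)+\frac1{2\tau V}.$$

Thus $\sum_{r\le R}\psi(p_r)(\alpha^r-\bar\alpha)\le R/(2\tau V)$. By the ergodic theorem, the long-run round rate is at least $\mathbb E\,n^*_{I_0}/(3W)-O(1/V)$. Choose $W$ large using Lemma 1, and then $V$ large.

*2) Lower Bound:* Let $0<\delta<1/10$, $\tau=1$, $U=5$, $m=\delta$ and $\bar\alpha=\frac12+2\delta$. The rate has period 4 and vanishes outside the following intervals.

| Interval | $[0,\delta]$ | $[1+\delta,1+2\delta]$ | $[1+2\delta,1+3\delta]$ | $[2+2\delta,2+3\delta]$ |
|---|---|---|---|---|
| Rate | $1$ | $1/(2\delta)$ | $1$ | $1/\delta$ |
| Amount | $\delta$ | $1/2$ | $\delta$ | $1$ |

Call an upload *fresh* if it starts in $[-2+3\delta,0]$ modulo 4. Shift the trace so that the first upload is fresh.

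The largest minimizer of (3) has $\alpha=m$, has $\alpha=1$, or ends at the right end of a listed interval. For a fresh upload, the candidates $(t,\alpha)$ are

$$(\delta,\delta),\quad(1+2\delta,\tfrac12+\delta),\quad(1+3\delta,\bar\alpha),\quad(2+3\delta-\bar\alpha\delta,1).$$

Put $p^+=(1-\bar\alpha\delta)/(1-\bar\alpha)>2$. Comparing the values of $t-p\alpha$ shows that the first candidate is chosen if $p<2$, and the third if $2\le p<p^+$.

If the third is chosen, the queue is unchanged and the next upload is fresh. The rule then completes one round per period forever.

If the first is chosen, the next upload starts at $1+\delta$, and there are three cases.

- It ends by $1+2\delta$. A third upload then ends in the last interval, and the three ratios total at most $\frac32+\delta$.
- It ends at $1+3\delta$. The two ratios total $\bar\alpha$.
- It is dense. The two ratios total $1+\delta$.

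In each case, the following upload is fresh and the queue has grown by between $3\delta$ and 3. For $V>3/(p^+-2)$, the price at a fresh upload therefore reaches $[2,p^+)$.

Offline, one period can hold three rounds with ratios $\delta$, $\frac12$ and 1, whose total deficit is $5\delta$. It can instead hold one dense round, with surplus $1-\bar\alpha$. Mixing these gives at least $3(1-\bar\alpha)/(1-\bar\alpha+5\delta)$ rounds per period. This tends to 3 as $\delta\to0$. □

## Appendix C: Proof of Theorem 2

*1) Part (a):* Let $F(s)$ be the earliest end of a dense round starting at $s$. By Assumption 2, $F$ is nondecreasing. The minimizer of (3) ends by $F(s)$, since $\alpha\le1$ and $q^r\ge0$. By induction, the rule is never behind the target-1 rule. Its round rate is thus at least $\nu_{\rm d}$, while $\nu^*\le\nu_{\rm s}$.

*2) The Traces:* Let $K_0=M=\tau=1$. For larger $K_0$, replace each vehicle by $K_0$ vehicles with the same trajectory and set $M=1/K_0$. The attainable ratios are unchanged, because $\sum_kb_k\int\mu_k\le\max_k\int\mu_k$.

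Take integers $n,d\ge2$ and a number $c\in[m,1)$. Set

$$\mu=\frac{1-c}{2(d-1)},\qquad U=1+\frac1\mu,\qquad H=2n+G,\quad G\ge2U.$$

Our choices below have $c>\mu$. A vehicle has rate $c$ in a central zone, which it crosses in one second. It has rate $\mu$ for $H+U$ seconds on either side. The *crossings* are $[2i,2i+1]$ for $0\le i<n$, repeated with period $H$. Assumptions 1 and 3 hold, and Lemma 2 gives Assumption 2.

An upload on $[a,t]$ can deliver

$$A(a,t)=\mu(t-a)+(c-\mu)\max_{\text{crossings }J}|[a,t]\cap J|. \tag{13}$$

The rule minimizes $t-pA(a,t)$ subject to $m\le A(a,t)\le1$. Call a round *cheap* if $p<1/\mu$, and *minimal* if $\alpha=m$. We use three facts.

- **(F1)** A dense round lasts at least $2d$. The earliest one lasts exactly $2d$ if $[a,a+2d-1]$ contains a crossing. Both claims follow from (13).
- **(F2)** In any schedule, uploads are at least one second apart, so at most $n$ per period overlap a crossing in positive length. Every other upload lasts at least $m/\mu$, so at most $1+\mu H/m$ of those start per period.
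- **(F3)** A round that is not cheap is dense. A cheap round that is not minimal ends in some $(2i,2i+1]$, and it either is dense or ends at $2i+1$.

To see (F3), note that $A(a,\cdot)$ has slopes $\mu$ and $c$, and that its pieces of slope $c$ end where crossings end. If $p\ge1/\mu$, the objective is nonincreasing. Otherwise it strictly increases on pieces of slope $\mu$. The largest minimizer is then minimal, or is the last feasible point of a piece of slope $c$.

*3) Part (b):* Take $c=\bar\alpha=1-n^{-2}$ and $G=2U$, and let $n\to\infty$. Then $\mu H\le3$. Assign a round to period $j$ if its upload starts in $[jH-U,(j+1)H-U)$. Such an upload can overlap only the crossings of that period.

By (F2), every schedule has at most $n+O(1)$ rounds per period. The rounds $[2i-1,2i+1]$ achieve $n$ with the constant ratio $\bar\alpha$. By (F1) and (F2), the largest number of dense rounds per period is $n/d+O(1)$. Hence $\Gamma_0\to d$.

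We claim that a period without a minimal round contains at most one cheap round. Call an upload start *clear* if it is not in the interior of a crossing. By (F3), the upload after a cheap round starts in some $(2i+1,2i+2]$. This start is clear and belongs to the same period.

A cheap round with a clear start is dense or contains a whole crossing, so $\alpha\ge\bar\alpha$ and the price does not rise. Its successor would again be cheap, have a clear start and belong to the same period. This cannot continue forever. Hence no cheap round of the period has a clear start.

Now consider a start in $(2i+1,2i+2]$. It is clear, so its round is dense. If another crossing remains in the period, this round lasts exactly $2d$ by (F1), and the next start has the same form. Otherwise, all later starts in the period are clear. Thus every start after a cheap round is clear, which proves the claim.

A period without a minimal round therefore has at most $n/d+O(1)$ rounds. Each minimal round has deficit $\bar\alpha-m$, while the positive surpluses in any period total at most $n^{-2}(n+O(1))$. By admissibility, only an $O(1/n)$ fraction of periods contain a minimal round.

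The rule thus averages at most $n/d+O(1)$ rounds per period, with constants independent of $V$. This proves (b). Resets can only lower the price, so the argument also covers Remark 2.

*4) Part (c):* For a large integer $k$, take

$$n=d=k^2,\qquad c=\bar\alpha-\frac1k,\qquad\ell=\Big\lceil\frac k{1-\bar\alpha}\Big\rceil,\qquad G=(\ell+2)U.$$

Then $\mu H=O(k)$. Running $n$ rounds of ratio $c$ on the crossings and $\ell$ dense rounds in the gap meets the budget. Hence $\nu^*H\ge k^2$ and $\nu_{\rm d}H\ge\ell$. By (F2), $\Gamma_0=O(k)$.

Classify the rule's rounds by their upload starts in $[0,H)$ modulo $H$.

- Among starts in $[0,2n-1)$, at most one round is dense, by (F1). A cheap round here is minimal or ends in the current or next crossing, after less than three seconds of upload. Its ratio is at most $c+2\mu\le\bar\alpha-1/(2k)$.
- Among starts in $[2n-1,H)$, at most one upload overlaps a crossing. There are at least $\ell$ others, since consecutive starts are at most $U$ apart. Each of these others is minimal if it is cheap.

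Let $z=V/\mu-q$. The queue rises only in cheap rounds, so $z>-1$ always. Let $z_j$ be its value at the first round whose upload starts in $[jH,(j+1)H)$.

If this period has a round that is not cheap, then $z\le1$ after the last such round. At most one later round has a surplus, so $z_{j+1}\le2$. If all its rounds are cheap, then $z_{j+1}\le z_j+1-\ell(\bar\alpha-m)\le z_j-1$. Hence $z_j\le2$ for all large $j$.

If $h$ cheap uploads start in $[0,2n-1)$ in such a period, then $h/(2k)-1\le z_j+1$, so $h\le8k$. With (F2), the rule completes $O(k)$ rounds per period for every $V$. Its slowdown is $\Omega(k)$, which is $\Omega(\Gamma_0)$. By (a), $\Gamma_0\to\infty$ as $k\to\infty$. □

## Appendix D: Proofs of Lemma 3 and Theorem 3

*Lemma 3.* Drop the frame index and write $w=w_j(1)$. Let $\tilde N(y)$ be the largest size of a schedule in the frame whose weights are all at least $y$. Any schedule has at most $\tilde N(y)$ rounds of weight at least $y$. Therefore

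$$\Omega\le\int_0^w\tilde N(y)\,dy\le\frac w\Gamma N(m)+\int_{w/\Gamma}^w\tilde N(y)\,dy.$$

By Lemma 2, the random target collects at least $Xw\tilde N(Xw)$. Since $\tilde N(w)\ge N(1)$,

$$\rho\,\mathbb E\,G\ge wN(1)+\int_{w/\Gamma}^w\tilde N(y)\,dy\ge\Omega-we.$$

This gives (7), since $\rho\ge1$.

For random windows, delete all rounds of weight below $w/\Lambda$ from an optimal schedule. As $\Omega\ge wN(1)$, the loss is at most

$$\frac w\Lambda N(m)\le\frac\Gamma\Lambda\,w\big(N(1)+e\big)\le\frac\Gamma\Lambda\Omega+we.$$

Each remaining round starts in a window with probability $\Delta/(U+\Delta)$. The policy collects at least the weight of those that do, which gives (7).

*Theorem 3.* If $q_j\ge V(\Lambda-1)/(1-\bar\alpha)$, then $w_j(1)/\Lambda\ge V$. Every round used then has $\alpha\ge\bar\alpha$, and the queue does not rise. Hence $q_j\le Q$ and $w_j(1)\le V\Lambda+B$.

The total deficit after the initial dense rounds never exceeds $Q+B$, and those rounds cover it. They end in finite time because $\nu_{\rm d}>0$, so they do not affect long-run rates.

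Let $n_j$ be the number of rounds in frame $j$ and $d_j$ their total deficit, so that $|d_j|\le B$. We have $G_j=Vn_j-q_jd_j$ and $q_{j+1}^2-q_j^2\le2q_jd_j+B^2$. Summing over $J$ frames gives

$$V\sum_jn_j\ge\sum_jG_j-\frac{JB^2}2.$$

A schedule attaining $n^*_{I_j}$ has nonnegative total surplus, so $\Omega_j\ge Vn^*_{I_j}$. The $G_j$ are bounded. By the strong law for bounded martingale differences, their sum differs from the sum of the conditional means in (7) by $o(J)$. The ergodic theorem for $n^*_{I_j}$ and $e_j$ now gives (8).

By Lemma 1 and $\Gamma\ge\Gamma_0$, we have $\mathbb E\,n^*_{I_0}/W\to\nu^*$ and $\mathbb E\,e_0/W\to0$. For random windows, first take $\Lambda$ large. In both cases, then take $W$ large and finally $V$ large. □

## Appendix E: Proof of Theorem 4

Put $\gamma=\Gamma^{1/n}$. Since $0<\rho_n-1\le\ln\Gamma<\Gamma-1$, condition (9) gives $g_0\in[m,\bar\alpha)$ such that the increasing affine function

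$$w(\alpha)=1+(\Gamma-1)\frac{\alpha-g_0}{1-g_0}$$

satisfies $w(\bar\alpha)=\rho_n$. Define $g_i$ by $w(g_i)=\gamma^i$ for $0\le i\le n$, so that $g_n=1$.

*1) The Traffic:* Let $\sigma=(U-n\Delta)/(3n+2)$. Every vehicle is covered for $U$ seconds, computes for $U-\sigma$ seconds and has rate $2K_0M/\sigma$.

The traffic consists of i.i.d. blocks with period $4U$. Each block draws $Y\in\{0,\dots,n\}$ with $\Pr(Y\ge i)=\gamma^{-i}$ and contains groups $0,\dots,Y$ of $K_0$ vehicles each. The last vehicle of group $i$ enters at $x_i=i(\Delta+3\sigma)$. The first enters $\sigma(1-g_i/2)$ seconds earlier, and the others enter at fixed times in between. Assumption 1 holds, and Lemma 2 gives Assumption 2.

Vehicles of different groups enter more than $\sigma$ apart, so they cannot share a round. Group $i$ has at most $\sigma g_i/2$ seconds of common upload time. Its largest ratio is therefore $g_i$, and its round must start in $[x_i,x_i+\sigma/2]$.

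Since $x_n+\sigma/2<U-\sigma$, each block holds at most one round. Rounds of different blocks do not conflict. Every block allows a round, and a fraction $1/\Gamma$ allow a dense one, so $\Gamma_0=\Gamma$.

*2) Offline Schedule:* Use group $Y$ in every block. Then

$$\mathbb E\,w(g_Y)=1+\sum_{i=1}^n\gamma^{-i}(\gamma^i-\gamma^{i-1})=\rho_n,$$

so $\mathbb E\,g_Y=\bar\alpha$. The total deficit over $J$ blocks is almost surely $o(J)$. Rounds of ratio $g_0<\bar\alpha$ have positive frequency, so dropping $o(J)$ of them removes any deficit. The optimum thus completes $J-o(J)$ rounds.

*3) Online Schedulers:* Group $i+1$ is announced only after $x_i+2\sigma$, when group $i$ can no longer start a round. Fix the scheduler's random choices and the earlier blocks. These determine the first index $i$, if any, at which it would start a round provided that $Y\ge i$. Its expected $w$-value in the block is therefore at most $\gamma^{-i}\gamma^i=1$.

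By the strong law for bounded martingale differences, its total $w$-value over $J$ blocks is at most $J+o(J)$. Admissibility requires an asymptotic mean of at least $w(\bar\alpha)=\rho_n$ per round. Hence it completes at most $J/\rho_n+o(J)$ rounds. □
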